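\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem*{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\Mb}{\bar{M}}

\title{A short proof of the limit theorems for\\ conditional Aalen--Johansen estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strong uniform consistency and asymptotic normality of the conditional Aalen--Johansen estimator of Bladt and Furrer are given a short and self-contained proof. Both are derived from exact formulas for the estimation error and a single moment inequality, which is obtained by collapsing each path onto one randomly selected jump. No entropy method, strong law for kernel regression, or differentiability theorem for the product integral is invoked. Signed kernels, discontinuous rates, and an unbounded number of transitions are covered, and normality requires two moments instead of more than three. The original statements need some amendments, which are justified by counterexamples.
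\end{abstract}

\section{Introduction}

Finite-state jump processes describe the course of a disease, an insurance policy, or a credit rating, and the standard non-parametric estimator of their occupation probabilities is that of \citet{AJ}. For Markov processes, its asymptotic theory rests on counting process martingales \citep{ABGK}. These are lost without the Markov property, but the estimator remains valid \citep{DS,Glidden,Overgaard}, and this is the basis of landmark estimation \citep{PS}.

Continuous covariates were brought into this theory by \citet{BF}, henceforth BF, who extended the kernel approach of \citet{Beran} and \citet{Dabrowska} from survival data to arbitrary finite-state jump processes. Their main results are strong uniform consistency (Theorem~3.2) and asymptotic normality (Theorems~4.5--4.7); all our references are to the arXiv version. The proofs split the exposure into monotone processes and then follow two separate routes. Consistency uses the strong law of \citet{Stute} and the continuity theorem of \citet{GJ}. Normality uses the Berry--Esseen theorem, a bracketing central limit theorem for changing function classes, an almost sure representation, and Hadamard differentiability of the product integral.

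We know of no other proof for kernel weights. Among recent related results, the limit theory of \citet{BL} is for covariates with finitely many values. Without covariates, \citet{Mao} derives asymptotic linearity at a fixed time from an exact identity and the Donsker property of functions of bounded variation.

This paper obtains both theorems from one observation. Select one jump of a path at random, and move the entire variation of the path to that jump. On average the path is unchanged, so Jensen's inequality reduces maximal inequalities to the case of paths with a single jump. A symmetrized sum of such paths is a random walk. The resulting inequality gives the strong law when applied with a large exponent, and tightness when applied with the exponents two and four. It treats counts and exposures alike. Two exact identities then carry both results to the estimators, by integration by parts.

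The ingredients have precedents. For non-decreasing processes, the inequality and its proof by randomization are Lemma~14 of \citet{AFL}, in a study of site frequency spectra; we only let the selected jump carry a sign. Symmetrizing and ordering the observations is a classic device for weighted empirical distribution functions, see \citet{MZ}. The second identity is Duhamel's equation, and our passage to the limit in the identities is a condensed form of arguments in \citet{Gill} and \citet{GJ}. Our contribution is to show that these few lines, all written out below, suffice for both theorems of BF. What we quote is limited to inequalities and a central limit theorem for finite-dimensional sums, the integral equations of the product integral, and general facts about weak convergence.

Read literally, the theorems of BF are false, and we prove them in corrected form. We make explicit the regularity at the conditioning point and the bias estimate that their proofs use. For the strong law, we exclude certain non-monotone band sequences. In the limit process we restore two terms: one vanishes if the initial state is deterministic, and the other vanishes for all but countably many values of the perturbation parameter. Each of these amendments answers a counterexample. In all other respects our hypotheses are the same as theirs or weaker.

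Section~\ref{sec:est} recalls the estimators. Consistency is the subject of Section~\ref{sec:cons} and normality that of Section~\ref{sec:norm}, with the proofs in Appendices~\ref{app:cons} and~\ref{app:norm}. Appendix~\ref{app:ex} holds the counterexamples, and Appendix~\ref{app:std} states the standard results that we quote.

\section{Conditional Aalen--Johansen estimator}\label{sec:est}

We collect counts and exposures in a single step process. The targets and the estimators are then values of one map, taken at the conditional mean of this process and at its kernel average.

\subsection{Setting}

Let $Z$ be a non-explosive c\`adl\`ag jump process on a finite set $\mathcal{Z}$, and let $N_{jk}(t)$ count its transitions from $j$ to $k\neq j$ during $(0,t]$. Let $R>0$ be a censoring time and $X$ a covariate in $\mathbb{R}^d$ with density $g$. We write $\E_u$ for expectation under a fixed regular conditional distribution given $X=u$. A point $x$ with $g(x)>0$, a horizon $\theta<\infty$, and a perturbation parameter $\varepsilon>0$ are fixed and suppressed from the notation. The letter $C$ denotes varying constants that do not depend on $n$.

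Let $\D$ be the space of c\`adl\`ag functions on $[0,\theta]$, of whatever finite dimension is needed, with the supremum norm $\|\cdot\|$. Vectors carry the maximum norm, and $\|f\|_v$ is the sum of $|f(0)|$ and the total variation of $f$. Integrals $\int_s^t$ extend over $(s,t]$. For real-valued $H,z\in\D$ with $\|H\|_v<\infty$,
\begin{equation}\label{eq:parts}
\int_0^t H(s-)\,z(\dd s)=H(t)z(t)-H(0)z(0)-\int_0^t z(s)\,H(\dd s).
\end{equation}
This is integration by parts if $z$ has finite variation, and a definition otherwise. In either case,
\begin{equation}\label{eq:bound}
\Big\|\int_0^\cdot H(s-)\,z(\dd s)\Big\|\le 2\|H\|_v\|z\|.
\end{equation}
Matrix integrals are treated entry by entry.

Let $W$ be the vector process with coordinates
\[
W_*(t)=1,\qquad W_j(t)=\ind{Z_t=j}\ind{t<R},\qquad W_{jk}(t)=N_{jk}(t\wedge R).
\]
Its jumps are dominated by those of the non-decreasing process
\[
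M(t)=1+\ind{R\le t}+\sum_{j\ne k}N_{jk}(t\wedge R),
\]
so that $\|W\|_v\le\Mb:=M(\theta)$. Since $\ind{R\le t}=1-\sum_jW_j(t)$, the variable $M(t)$ is a linear function of $W(t)$. Assumption~\ref{ass:reg} below ensures that $\E_x[\Mb]<\infty$. Hence $F(t)=\E_x[W(t)]$ is c\`adl\`ag and of finite variation.

For $f\in\D$ of finite variation and indexed like $W$, put $y^f_j=f_j\vee\varepsilon$ and define $\Phi(f)=(\Lambda^f,p^f)$ by
\[
\Lambda^f_{jk}(t)=\int_0^t\frac{f_{jk}(\dd s)}{y^f_j(s-)},\qquad
\Lambda^f_{jj}=-\sum_{k\neq j}\Lambda^f_{jk},\qquad
p^f(t)=\big(f_j(0)\big)_{j}\prod_{(0,t]}\big(\mathrm{Id}+\dd\Lambda^f\big).
\]
Here $\prod$ is the product integral, and $p^f$ is a row vector. When $f=F$, we drop the superscript. The targets $(\Lambda,p)=\Phi(F)$ are the perturbed cumulative rates $\Lambda^{(\varepsilon)}(\cdot|x)$ and occupation probabilities $p^{(\varepsilon)}(\cdot|x)$ of BF. Their assumptions on the censoring and on $\theta$ give these targets an interpretation, but are not needed for the limit theorems.

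Finally, let $P(s,t)=\prod_{(s,t]}(\mathrm{Id}+\dd\Lambda)$. The backward equation $P(\dd s,t)=-\Lambda(\dd s)P(s,t)$ and integration by parts give
\begin{equation}\label{eq:P}
\int_0^t z(\dd s)P(s,t)=z(t)-z(0)P(0,t)+\int_0^t z(s-)\Lambda(\dd s)P(s,t).
\end{equation}
Again, this serves as a definition for general $z\in\D$, and it defines a bounded linear operator on $\D$.

\subsection{Estimators}

Let $K:\mathbb{R}^d\to\mathbb{R}$ be bounded and measurable, with bounded support and $\int K=1$. Let the band sequence satisfy $a_n\to0$ and $b_n:=na_n^d\to\infty$, and put $w_n=K((x-X)/a_n)$. With a superscript $\ell$ marking i.i.d.\ replicates, set
\[
G_n=\frac1{b_n}\sum_{\ell=1}^n w_n^\ell W^\ell,\qquad \hat g_n=G_{n,*},\qquad \hat F_n=G_n/\hat g_n,
\]
where $\hat F_n=0$ if $\hat g_n=0$.

\begin{definition}
The \emph{conditional Nelson--Aalen and Aalen--Johansen estimators} of BF are $(\hat\Lambda_n,\hat p_n)=\Phi(\hat F_n)$.
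\end{definition}

Call $x$ \emph{regular} for a random variable $Y\geq0$ if $\E_x[Y]<\infty$ and
\[
a^{-d}\int_{|u-x|\le a}\big|g(u)\E_u[Y]-g(x)\E_x[Y]\big|\,\dd u\to0,\qquad a\downarrow0.
\]
That is, $x$ is a Lebesgue point of $u\mapsto g(u)\E_u[Y]$, for which continuity at $x$ suffices. For bounded measurable $\kappa$ with bounded support, it is then immediate that
\begin{equation}\label{eq:local}
a_n^{-d}\,\E\big[\kappa\big((x-X)/a_n\big)Y\big]\to g(x)\E_x[Y]\int\kappa.
\end{equation}
In particular,
\begin{equation}\label{eq:mu}
\mu_n(Y):=a_n^{-d}\,\E\big[|w_n|Y\big]\to g(x)\E_x[Y]\int|K|.
\end{equation}
Both limits extend to linear combinations. The following assumption is in force throughout. BF use such regularity tacitly, when they apply their equation~(6) at a prescribed $x$.

\begin{assumption}\label{ass:reg}
The point $x$ is regular for every coordinate of $W(t)$, $0\le t\le\theta$, and of $W(t-)$, $0<t\le\theta$.
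\end{assumption}

\section{Uniform consistency}\label{sec:cons}

We first state the two lemmas on which both limit theorems rest. One is probabilistic and the other deterministic.

\subsection{Preliminaries}

\begin{lemma}[One-jump inequality]\label{lem:max}
Let $A^1,\dots,A^n$ be i.i.d.\ copies of a real-valued process $A$ whose paths are step functions in $\D$. Let $V=\|A\|_v$ and $m\geq2$, and suppose that $\E[V^m]<\infty$. Then, with $C_m$ depending only on $m$,
\[
\E\Big\|\sum_{\ell=1}^n\big(A^\ell-\E[A]\big)\Big\|^m\le C_m\Big\{\big(n\E[V^2]\big)^{m/2}+n\E[V^m]\Big\}.
\]
\end{lemma}

\begin{lemma}[Error identities]\label{lem:id}
Let $\|f\|_v\le c$, and put
\[
Q^f_{jk}(t)=f_{jk}(t)-F_{jk}(t)-\int_0^t(y^f_j-y_j)(s-)\,\Lambda_{jk}(\dd s),\qquad j\neq k.
\]
Then
\begin{align}
\Lambda^f_{jk}(t)-\Lambda_{jk}(t)&=\int_0^t\frac{Q^f_{jk}(\dd s)}{y^f_j(s-)},\label{eq:NA}\\
p^f(t)-p(t)&=\big(p^f(0)-p(0)\big)P(0,t)+\int_0^tp^f(s-)\,(\Lambda^f-\Lambda)(\dd s)\,P(s,t).\label{eq:AJ}
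\end{align}
Moreover, $\|1/y^f_j\|_v+\|p^f\|_v\le C$ and $\|\Phi(f)-\Phi(F)\|\le C\|f-F\|$, where $C$ depends only on $c$, $\varepsilon$, and $F$.
\end{lemma}

\subsection{Results}

\begin{assumption}\label{ass:cons}
There are $1<r<q$ such that $\E[\Mb^q]<\infty$ and $n^{1/r}=O(b_n)$.
\end{assumption}

\begin{remark}
The moment condition follows from Assumption~1 of BF, with $q=1+\delta$. Their Assumption~3(c) gives $\sum_i b_i^{-r}<\infty$. If $(a_n)$ is non-increasing, then $b_i\le2b_n$ for $n\le i\le2n$, so $n(2b_n)^{-r}$ is bounded and our band condition follows. It follows likewise if $(b_n)$ is non-decreasing, and it holds for the sequences that BF propose. For arbitrary sequences, their condition does not ensure consistency, see Appendix~\ref{app:ex}.
\end{remark}

\begin{theorem}[Strong uniform consistency]\label{thm:cons}
Under Assumptions~\ref{ass:reg} and~\ref{ass:cons},
\[
\|\hat F_n-F\|+\|\hat\Lambda_n-\Lambda\|+\|\hat p_n-p\|\overset{\mathrm{a.s.}}{\to}0,\qquad n\to\infty.
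\]
\end{theorem}

\section{Asymptotic normality}\label{sec:norm}

The same two lemmas yield the limit distribution. We write $\rightsquigarrow$ for weak convergence in $(\D,\|\cdot\|)$, in the sense of \citet[Chapter~18]{vdV}. It implies convergence in the $J_1$-topology, which is the mode considered by BF.

\subsection{Preliminaries}

\begin{assumption}\label{ass:norm}
It holds that
\begin{itemize}
\item[(a)] $x$ is regular for every entry of $W(s)W(t)^\top$, $0\le s,t\le\theta$;
\item[(b)] $\lim_{L\to\infty}\limsup_{n\to\infty}\mu_n\big(\Mb^2\ind{\Mb>L}\big)=0$;
\item[(c)] $\beta_n:=\sqrt{b_n}\,a_n^{-d}\,\E[w_n(W-F)]\to0$ in $\D$.
\end{itemize}
\end{assumption}

\begin{remark}
Part~(a) is what BF use to pass to the limit in the covariances. Part~(b) holds if $g(u)\E_u[\Mb^q]$ is bounded near $x$ for some $q>2$, since the upper limit is then $O(L^{2-q})$. Their Assumptions~4 and~6 provide this with $q>3$. By Lebesgue's differentiation theorem and~\eqref{eq:mu}, part~(b) also holds for almost every $x$ as soon as $\E[\Mb^2]<\infty$. Two moments are likewise what bracketing requires of i.i.d.\ monotone processes \citep[Example~2.11.16]{vdVW}.

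Part~(c) is the bias estimate in the proof of their Proposition~4.2. It follows from their Assumption~5, which gives $\int vK(v)\,\dd v=0$ and $na_n^{d+4}\to0$, provided that $u\mapsto g(u)\E_u[W(t)]$ has second derivatives bounded near $x$ uniformly in $t$. Indeed, Taylor's formula then gives $a_n^{-d}\E[w_nW]=g(x)F+O(a_n^2)$ in $\D$, the constant coordinate included, so $\|\beta_n\|=O(\sqrt{b_n}\,a_n^2)$. BF use this second-order expansion, but their Assumption~4 lists only first derivatives, which is not enough.
\end{remark}

\subsection{Weak convergence}

\begin{proposition}[Asymptotic normality of the components]\label{prop:comp}
Under Assumptions~\ref{ass:reg} and~\ref{ass:norm}, $\xi_n:=\sqrt{b_n}(\hat F_n-F)\rightsquigarrow\xi$, where $\xi$ is a tight centered Gaussian element of $\D$ with
\[
\mathrm{Cov}\big(\xi(s),\xi(t)\big)=\frac{\int K^2}{g(x)}\Big\{\E_x\big[W(s)W(t)^\top\big]-F(s)F(t)^\top\Big\}.
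\]
\end{proposition}

For $h\in\D$ indexed like $W$, define $\Psi(h)=(\zeta^h,\gamma^h)$ by
\begin{align}
\psi^h_j(s)&=h_j(s-)\ind{F_j(s-)>\varepsilon}+\big(h_j(s-)\vee0\big)\ind{F_j(s-)=\varepsilon},\label{eq:psi}\\
\zeta^h_{jk}(t)&=\int_0^t\frac{h_{jk}(\dd s)-\psi^h_j(s)\Lambda_{jk}(\dd s)}{F_j(s-)\vee\varepsilon},\qquad \zeta^h_{jj}=-\sum_{k\neq j}\zeta^h_{jk},\label{eq:zeta}\\
\gamma^h(t)&=\big(h_j(0)\big)_j\,P(0,t)+\int_0^tp(s-)\,\zeta^h(\dd s)\,P(s,t).\label{eq:gamma}
\end{align}
By~\eqref{eq:bound} and~\eqref{eq:P}, the map $\Psi$ is Lipschitz continuous.

\begin{theorem}[Asymptotic normality of the estimators]\label{thm:norm}
Under Assumptions~\ref{ass:reg} and~\ref{ass:norm},
\[
\sqrt{na_n^d}\,\big(\hat\Lambda_n-\Lambda,\ \hat p_n-p\big)\rightsquigarrow\big(\zeta^\xi,\gamma^\xi\big).
\]
The limit is centered Gaussian whenever
\begin{equation}\label{eq:level}
\int_0^\theta\ind{F_j(s-)=\varepsilon}\,F_{jk}(\dd s)=0\qquad\text{for all }j\neq k,
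\end{equation}
and this holds for all but countably many $\varepsilon>0$.
\end{theorem}

\begin{remark}
Under~\eqref{eq:level}, the process $\zeta^\xi$ is the limit in Theorems~4.5 and~4.6 of BF. Here their indicator $B_j^{(\varepsilon)}$ is to be formed from the censored probability $F_j$, as in their plug-in estimator. The integral in~\eqref{eq:gamma} is the limit in their Theorem~4.7, with the first product integral taken over $(0,s)$. The remaining term of~\eqref{eq:gamma} accounts for the estimation of the initial distribution, and it vanishes if $Z_0$ is deterministic given $X=x$.
\end{remark}

\begin{remark}[Atoms]
The proofs use the weights only through their boundedness and through~\eqref{eq:local} for $\kappa=K,|K|,K^2$. They therefore also cover landmarking, where $w_n=\ind{X=x}$. One replaces $g(x)$ by $\PP(X=x)$, and $a_n^d$ and the kernel integrals by one. The only other change is that the product of means in~\eqref{eq:cov} no longer vanishes, but it cancels in the covariance of $\xi$.
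\end{remark}

\appendix

\section{Proofs of consistency}\label{app:cons}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
The argument is that of \citet[Lemma~14]{AFL}, with a sign added. Put $A(0-)=0$, so that $A(t)=\sum_{s\le t}\Delta A(s)$ and $V=\sum_s|\Delta A(s)|$. Given $A$, draw a time $T$ that equals $s$ with probability $|\Delta A(s)|/V$, and let $U=V\operatorname{sign}\Delta A(T)$. If $V=0$, take $T=U=0$. Then
\[
|U|=V,\qquad A(t)=\E\big[U\ind{T\le t}\,\big|\,A\big].
\]
Do this independently for each $\ell$, and let $\sigma_1,\dots,\sigma_n$ be fair signs, independent of each other and of everything else. Then
\begin{align*}
\E\Big\|\sum_\ell\big(A^\ell-\E[A]\big)\Big\|^m
&\le2^m\,\E\Big\|\sum_\ell\sigma_\ell A^\ell\Big\|^m\\
&\le2^m\,\E\sup_t\Big|\sum_\ell\sigma_\ell U^\ell\ind{T^\ell\le t}\Big|^m
\le4^m\,\E\Big|\sum_\ell\sigma_\ell U^\ell\Big|^m.
\end{align*}
The first step is symmetrization: replace $\E[A]$ by independent copies using Jensen's inequality, insert the signs, and apply the triangle inequality. The second is Jensen's inequality given all $(A^\ell,\sigma_\ell)$. For the third, condition on all $(U^\ell,T^\ell)$ and order the terms by $T^\ell$. Each sum is then a partial sum of the same independent centered variables, so Doob's inequality applies. Rosenthal's inequality for the real variables $\sigma_\ell U^\ell$ completes the proof.
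\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:id}]
Since $F_{jk}(\dd s)=y_j(s-)\Lambda_{jk}(\dd s)$, we have $Q^f_{jk}(\dd s)=f_{jk}(\dd s)-y^f_j(s-)\Lambda_{jk}(\dd s)$, which is~\eqref{eq:NA}. By the product rule and the forward and backward equations, $s\mapsto p^f(s)P(s,t)$ has differential $p^f(s-)(\Lambda^f-\Lambda)(\dd s)P(s,t)$. Integration over $(0,t]$ gives~\eqref{eq:AJ}.

The function $u\mapsto1/(u\vee\varepsilon)$ is bounded and Lipschitz, so $\|1/y_j^f\|_v\le C$. Next, $\|\Lambda^f_{jk}\|_v\le c/\varepsilon$. This bounds $\|p^f\|$, and then also $\|p^f\|_v$, because $p^f(\dd s)=p^f(s-)\Lambda^f(\dd s)$. Finally, $\|Q^f_{jk}\|\le C\|f-F\|$. Applying~\eqref{eq:bound} to~\eqref{eq:NA}, and then~\eqref{eq:bound} and~\eqref{eq:P} to~\eqref{eq:AJ}, gives the last claim.
\end{proof}

Both theorems use the following partition. As $t\mapsto\E_x[M(t)]$ is bounded, non-decreasing, and right-continuous, for each $\eta>0$ there are $0=t_0<\dots<t_I=\theta$ such that
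\begin{equation}\label{eq:grid}
\E_x[M_i]\le\eta,\qquad\text{where }M_i=M(t_i-)-M(t_{i-1}).
\end{equation}
For any partition, write $\omega(f)=\max_i\sup_{t_{i-1}\le t<t_i}|f(t)-f(t_{i-1})|$. The variation of $W$ on $[t_{i-1},t_i)$ is at most $M_i$. By Assumption~\ref{ass:reg}, the limit~\eqref{eq:mu} applies to $\Mb$ and to every $M_i$.

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
By~\eqref{eq:local}, $\E[G_n(t_i)]\to g(x)F(t_i)$ for each $i$. Also $\omega(\E[G_n])\le\max_i\mu_n(M_i)$ and $\omega(F)\le\eta$. Hence $\limsup_n\|\E[G_n]-g(x)F\|\le C\eta$, with $C$ free of $\eta$, and so $\E[G_n]\to g(x)F$ in $\D$.

Put $\rho_n=n^{1/q}/b_n$, which is $O(n^{-\alpha})$ with $\alpha=1/r-1/q>0$, and let
\[
A_n=b_n^{-1}w_nW\ind{\Mb\le n^{1/q}}.
\]
Since $\sum_\ell\PP(\Mb^q>\ell)<\infty$, almost surely the $\ell$th replicate of $\Mb$ is at most $\ell^{1/q}$ for all large $\ell$. Consequently, $G_n=\sum_{\ell\le n}A_n^\ell$ for all large $n$. The truncation hardly affects the mean either, as
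\[
\big\|\E[G_n]-n\E[A_n]\big\|\le Ca_n^{-d}n^{1/q-1}\E[\Mb^q]=O(\rho_n).
\]
For each coordinate of $A_n$, we have $V\le C\rho_n$ and $n\E[V]\le\mu_n(\Mb)\le C$. Lemma~\ref{lem:max} thus gives
\[
\E\Big\|\sum_{\ell=1}^n\big(A_n^\ell-\E[A_n]\big)\Big\|^m\le C\big(\rho_n^{m/2}+\rho_n^{m-1}\big)=O(n^{-\alpha m/2}),
\]
which is summable for $m>2/\alpha$. Therefore $\|G_n-\E[G_n]\|\to0$ almost surely. It follows that $\hat g_n\to g(x)$ and $\|\hat F_n-F\|\to0$ almost surely.

The truncation argument applies equally with the constant process $|w_n|\Mb$ in place of $w_nW$. It shows that
\begin{equation}\label{eq:var}
\Gamma_n:=\frac1{b_n}\sum_{\ell=1}^n|w_n^\ell|\Mb^\ell
\end{equation}
satisfies $\Gamma_n-\mu_n(\Mb)\to0$ almost surely. Since $\|G_n\|_v\le\Gamma_n$, the sequence $\|\hat F_n\|_v$ is almost surely bounded, and Lemma~\ref{lem:id} completes the proof.
\end{proof}

\section{Proofs of normality}\label{app:norm}

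\begin{proof}[Proof of Proposition~\ref{prop:comp}]
Let $S_n=\sqrt{b_n}(G_n-\E[G_n])$, the centered sum of $n$ copies of $b_n^{-1/2}w_nW$. By~\eqref{eq:local} and Assumption~\ref{ass:norm}(a),
\begin{equation}\label{eq:cov}
\begin{split}
\mathrm{Cov}\big(S_n(s),S_n(t)\big)&=a_n^{-d}\,\E\big[w_n^2W(s)W(t)^\top\big]-a_n^d\,\E[G_n(s)]\E[G_n(t)]^\top\\
&\to g(x)\,\E_x\big[W(s)W(t)^\top\big]\int K^2.
\end{split}
\end{equation}
The Lindeberg sum at level $\delta>0$ is at most $C\mu_n(\Mb^2\ind{C\Mb>\delta\sqrt{b_n}})$, which tends to zero by Assumption~\ref{ass:norm}(b). So the finite-dimensional distributions of $S_n$ have centered Gaussian limits.

For tightness, take the partition~\eqref{eq:grid} and write $S_n=S_n'+S_n''$, where the two sums are formed from $W\ind{\Mb\le L}$ and $W\ind{\Mb>L}$. In this paragraph, $C$ is free of $L$ and $\eta$. Lemma~\ref{lem:max} with $m=2$ gives
\[
\E\|S_n''\|^2\le C\mu_n\big(\Mb^2\ind{\Mb>L}\big).
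\]
Now take a coordinate of $b_n^{-1/2}w_nW\ind{\Mb\le L}$, start it at zero, and retain only its jumps in $(t_{i-1},t_i)$. This step process has $n\E[V^2]\le CL\mu_n(M_i)$ and $n\E[V^4]\le CL^3\mu_n(M_i)/b_n\to0$. Applying Lemma~\ref{lem:max} with $m=4$ and summing over $i$, we obtain
\[
\limsup_{n\to\infty}\E\big[\omega(S_n')^4\big]\le CL^2\sum_i\big(\E_x[M_i]\big)^2\le CL^2\eta\,\E_x[\Mb].
\]
Since $\omega(S_n)\le\omega(S_n')+2\|S_n''\|$, we can make $\limsup_n\E[\omega(S_n)]$ arbitrarily small by choosing first $L$ large and then $\eta$ small. By~(S4) of Appendix~\ref{app:std}, $S_n\rightsquigarrow S$ for a tight centered Gaussian $S$.

In particular, $\hat g_n\to g(x)$ in probability. When $\hat g_n\neq0$, we have $\xi_n=(S_n-S_{n,*}F+\beta_n)/\hat g_n$. Assumption~\ref{ass:norm}(c) and Slutsky's lemma give $\xi_n\rightsquigarrow\xi=(S-S_*F)/g(x)$, which by~\eqref{eq:cov} has the stated covariance.
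\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
If $H_n\to H$ and $z_n\to z$ in $\D$, and $\sup_n\|H_n\|_v<\infty$, then
\begin{equation}\label{eq:helly}
\int_0^\cdot H_n(s-)\,z_n(\dd s)\to\int_0^\cdot H(s-)\,z(\dd s)\qquad\text{in }\D.
\end{equation}
Indeed, by~\eqref{eq:bound} we may replace both $z_n$ and $z$ by one step function close to $z$, at an arbitrarily small cost in the limit. The integrals are then finite sums, and these converge.

Let $f_n=F+h_n/\sqrt{b_n}$ be deterministic, with $\|f_n\|_v\le c$ and $h_n\to h$ in $\D$, possibly along a subsequence. The functions $\sqrt{b_n}(y_j^{f_n}-y_j)(s-)$ are bounded by $\|h_n\|$ and converge to $\psi^h_j(s)$ for every $s$. By dominated convergence,
\[
\sqrt{b_n}\,Q_{jk}^{f_n}\to h_{jk}-\int_0^\cdot\psi_j^h(s)\,\Lambda_{jk}(\dd s)\qquad\text{in }\D.
\]
By Lemma~\ref{lem:id}, we may use~\eqref{eq:helly} with $H_n=1/y_j^{f_n}$ in~\eqref{eq:NA}, and then with $H_n=p^{f_n}$ in~\eqref{eq:AJ}. Since the operator~\eqref{eq:P} is bounded, this yields
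\begin{equation}\label{eq:deriv}
\sqrt{b_n}\big(\Phi(f_n)-\Phi(F)\big)\to\Psi(h)\qquad\text{in }\D.
\end{equation}

The variable $\Gamma_n$ of~\eqref{eq:var} has bounded mean and variance at most $C\mu_n(\Mb^2)/b_n\to0$. Hence there is $c\geq\|F\|_v$ with $\PP(\|\hat F_n\|_v\le c)\to1$. Outside this event we may replace $\hat F_n$ by $F$ without changing any weak limit. Proposition~\ref{prop:comp}, the convergence~\eqref{eq:deriv}, and the extended continuous mapping theorem~(S5) now give $\sqrt{b_n}(\Phi(\hat F_n)-\Phi(F))\rightsquigarrow\Psi(\xi)$.

Under~\eqref{eq:level}, the second term of~\eqref{eq:psi} does not contribute to~\eqref{eq:zeta}. Then $\Psi$ is linear and continuous, so $\Psi(\xi)$ is centered Gaussian. Finally, the sets $\{s:F_j(s-)=\varepsilon\}$ are disjoint for distinct $\varepsilon$, so the finite measure $F_{jk}(\dd s)$ charges at most countably many of them.
\end{proof}

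\section{Counterexamples}\label{app:ex}

These examples are not used in the proofs; they show why the statements had to be amended. Take $d=1$, $X$ uniform on $(-\frac12,\frac12)$, $x=0$, $K=\mathbf{1}_{[-1/2,1/2]}$, $\mathcal{Z}=\{1,2\}$, $\theta=2$, and $R=3$. Unless otherwise stated, $a_n=n^{-2/9}$ and $\varepsilon=1/4$. The first two examples satisfy Assumptions~1--3 of BF, and the last two satisfy their Assumptions~1--6.

\begin{example}[Regularity]
Let $Z$ start in $1$ and move to $2$ at time $1+X$. Then $p_1(1)=0$. However, the product defining $\hat p_{n,1}(1)$ eventually telescopes to $\hat F_{n,1}(1)$, which tends to $1/2$. The same happens at time $1+x$ for every $x\in(-\frac12,\frac12)$, so discarding a null set of points cannot replace Assumption~\ref{ass:reg}.
\end{example}

\begin{example}[Band sequence]
Let $Z$ be independent of $X$. With probability $1/3$ each, it stays in $1$, stays in $2$, or makes $Y$ round trips before time $\theta$, where $\PP(Y\geq y)=y^{-5/4}$ for $y=1,2,\dots$. Let $b_n=n/\log(n+2)$, except that $b_{2^i}=i^2$ for $i\geq1$. Then $\sum_n(\log n/b_n)^r<\infty$ for every $r>1$. Consider the event that some $\ell\in(2^{i-1},2^i]$ has $w^\ell_{2^i}=1$ and $N^\ell_{12}(\theta)\geq i^{12/5}$. These events are independent, with probabilities of order $1/i$, so infinitely many occur. On the $i$th event, $\hat\Lambda_{2^i,12}(\theta)\geq i^{2/5}/\hat g_{2^i}$. Since $\hat g_{2^i}\to1$ almost surely by Chebyshev's inequality, the estimator is almost surely unbounded.
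\end{example}

\begin{example}[Bias]
Let $Z$ start in $1$ and, with probability $\frac12+|X|^{3/2}$, move to $2$ at time one. Then $\hat\Lambda_{n,12}(1)=\hat p_{n,2}(1)=\hat F_{n,12}(1)$. The scaled bias $\beta_{n,12}(1)$ is a positive multiple of $\sqrt{b_n}\,a_n^{3/2}=n^{1/18}$, while $S_n(1)$ has bounded variance. So the scaled errors tend to infinity in probability.
\end{example}

\begin{example}[Limit process]
Let $Z$ be independent of $X$, with $Z_0$ uniform on $\{1,2\}$, and let those in state $1$ move to $2$ at time one. Put $\hat\pi_n=\hat F_{n,1}(0)$. The scaled error of $\hat p_{n,1}(0)$ is $\sqrt{b_n}(\hat\pi_n-\frac12)$, which is asymptotically normal with variance $1/4$. Thus the first term of~\eqref{eq:gamma} is needed. For $\varepsilon=1/2$, we have $\hat\Lambda_{n,12}(1)-\Lambda_{12}(1)=(2\hat\pi_n-1)\wedge0$, whose scaled limit is not Gaussian. Thus the second term of~\eqref{eq:psi} is needed too.
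\end{example}

\section{Standard results}\label{app:std}

\begin{itemize}
\item[(S1)] Let $m\geq2$, and let $Y_1,\dots,Y_n$ be independent centered real random variables. Doob's inequality gives $\E\max_i|\sum_{\ell\le i}Y_\ell|^m\le2^m\E|\sum_\ell Y_\ell|^m$. The inequality of \citet{Rosenthal} bounds $\E|\sum_\ell Y_\ell|^m$ by $C_m\{(\sum_\ell\E[Y_\ell^2])^{m/2}+\sum_\ell\E|Y_\ell|^m\}$.

\item[(S2)] For a matrix function $B\in\D$ of finite variation, $\Pi(s,t)=\prod_{(s,t]}(\mathrm{Id}+\dd B)$ exists and satisfies the forward and backward equations
\[
\Pi(s,t)=\mathrm{Id}+\int_s^t\Pi(s,u-)\,B(\dd u)=\mathrm{Id}+\int_s^tB(\dd u)\,\Pi(u,t).
\]
In the maximum row-sum norm, it is bounded by the exponential of the variation of $B$ \citep{GJ}.

\item[(S3)] Let the random vectors $Y_{n,1},\dots,Y_{n,n}$ be independent for each $n$. If $\sum_\ell\mathrm{Cov}(Y_{n,\ell})\to\Sigma$ and $\sum_\ell\E[|Y_{n,\ell}|^2\ind{|Y_{n,\ell}|>\delta}]\to0$ for all $\delta>0$, then their centered sum converges in distribution to $N(0,\Sigma)$ \citep[Proposition~2.27]{vdV}.

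\item[(S4)] Suppose that processes $S_n$ with paths in $\D$ have convergent finite-dimensional distributions, and that for every $\delta>0$ some finite partition satisfies $\limsup_n\PP(\omega(S_n)>\delta)\le\delta$. Then $S_n$ converges weakly to a tight limit \citep[Theorem~18.14]{vdV}. The limit lies in $\D$, since $\D$ is closed under uniform convergence.

\item[(S5)] Let $\Psi$ be continuous on $\D$, and let $\Psi_n$ be defined on $\D_n\subset\D$. Suppose that $\Psi_n(h_n)\to\Psi(h)$ along any subsequence on which $h_n\in\D_n$ and $h_n\to h$. If $\xi_n$ takes values in $\D_n$ and $\xi_n\rightsquigarrow\xi$ with $\xi$ tight, then $\Psi_n(\xi_n)\rightsquigarrow\Psi(\xi)$ \citep[Theorem~18.11]{vdV}.

\item[(S6)] A continuous linear image of a tight centered Gaussian process is centered Gaussian \citep[Section~3.9]{vdVW}.
\end{itemize}

\end{document}
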